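# An Exponential Query Separation between Pure and Gaussian Differential Privacy for Private Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When each record contributes a bounded loss and the total loss is smooth and strongly convex, posterior sampling gives pure differential privacy (DP) with the optimal excess risk $O(d)$. Its known implementations use polynomially many gradient queries in $d$, although $O(\log d)$ queries suffice to minimize the same objective. We prove that a polynomial cost is unavoidable. At condition number $2$ and constant privacy parameters, Gaussian DP attains risk $O(d)$ with $O(\log d)$ queries. In contrast, every pure-DP algorithm that makes $q$ value and gradient queries has risk $\Omega(d^{3/2}/(q^2\log d))$. This bound is unconditional and applies to all algorithms, whether or not they sample. We also give a pure-DP algorithm with risk $O(d^{3/2})$ and polylogarithmically many queries, so the exponent $3/2$ is sharp. With gradients alone, the sharp exponent is $2$. The separation persists when each query reveals every individual loss and its gradient.

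## 1 Introduction

Posterior sampling, or the exponential mechanism, is the standard route to pure DP (McSherry & Talwar, 2007; Wang et al., 2015). It asks only that one record change the objective by a bounded amount. For convex objectives it can be implemented in polynomial time by Markov chain Monte Carlo (MCMC). This combination underlies efficient pure-DP methods for empirical risk minimization and high-dimensional estimation (Bassily et al., 2014; Hopkins et al., 2022; Chen et al., 2026).

An ordinary sampling error destroys pure DP. Lin et al. (2024) remove it with Approximate Sample Perturbation (ASAP), which runs a Metropolis chain until it is accurate in Wasserstein-infinity ($W_\infty$) distance and then adds a little noise. At constant condition number, their chain makes $\widetilde O(d^2)$ queries to the total loss, for pure and Gaussian DP alike.

Optimizing such a loss takes logarithmically many queries. Sampling in total variation takes only $d^{o(1)}$ (OpenAI, 2026). One might therefore hope that a better sampler, or a method that avoids sampling, would remove the dependence on $d$.

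> *Does pure DP itself force a polynomial number of queries, even when the objective is easy to optimize and to sample?*

We show that it does, and that Gaussian DP does not.

### 1.1 Our Contributions

1. **A lower bound for every pure-DP algorithm.** Matching the risk of posterior sampling requires $\widetilde\Omega(d^{1/4})$ first-order queries, or $\Omega(\sqrt d)$ gradient queries (Theorem 1). The theorem gives a trade-off between risk and queries and covers $\delta>0$. Theorem 2 extends the separation to algorithms that inspect individual records.

2. **A packing argument for query algorithms.** A few records can imitate a shift of the entire objective at all the points an algorithm inspects. A new interpolation inequality (Lemma 2) shows that a well-conditioned random background conceals this imitation from arbitrary adaptive queries.

3. **Sharp risk bounds for fast algorithms.** Theorem 3 matches the lower bounds, up to logarithms, when the number of queries is polylogarithmic. For larger first-order budgets it determines the query complexity up to a square.

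The table takes privacy parameters equal to $1$ and a search radius polynomial in $d$.

| Privacy | Oracle | Best risk with $\mathrm{polylog}(d)$ queries | Queries for risk $O(d)$ |
|---|---|---|---|
| Gaussian DP | gradient | $\Theta(d)$ | $O(\log d)$ |
| Pure DP | gradient | $\widetilde\Theta(d^2)$ | $\Omega(\sqrt d)$ |
| Pure DP | first-order | $\widetilde\Theta(d^{3/2})$ | $\widetilde\Omega(d^{1/4})$, $\widetilde O(\sqrt d)$ |
| Pure DP | per-record | $\widetilde\Theta(d^{3/2})$ | $\widetilde\Omega(d^{1/8})$, $\widetilde O(\sqrt d)$ |

### 1.2 Related Work

Bassily et al. (2014), Mangoubi & Vishnoi (2022), Lin et al. (2024) and Kook & Zhang (2025) give samplers with the strong guarantees used for pure DP. Lin et al. (2025) purify general $(\varepsilon,\delta)$-DP mechanisms when $\log(1/\delta)$ is about $d$. These are upper bounds. The general lower bound of OpenAI (2026) for well-conditioned sampling is $\Omega(\log d)$, and their upper bound rules out a polynomial one in total variation.

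The closest lower bounds for private optimization are those of Menart & Nikolov (2025). For unrestricted private algorithms, their bound amounts to at most about one pass over the data. Their stronger bounds assume that the oracle's answers are themselves private. Georgiev & Hopkins (2022) obtain conditional hardness results from a connection between privacy and robustness. We know of no earlier unconditional lower bound of $d^{\Omega(1)}$ passes for pure-DP optimization at constant condition number.

Our proof builds on the packing method of Hardt & Talwar (2010). It also correlates the output with the score of a prior, as fingerprinting arguments do (Bun et al., 2014). The projection idea in Lemma 2 comes from Vybíral's (2020) variant of the Schur product theorem, which corresponds to a constant function and no gradients.

## 2 Problem Setup and Preliminaries

**Symbols and notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\gamma_r$ for the density of $\mathcal N(0,r^2I)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

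### 2.1 DP-ERM with Bounded Losses

A dataset $D$ consists of $n$ twice continuously differentiable losses $\ell_i:\mathbb R^d\to[-\frac12,\frac12]$. Its regularized total loss is
$$J_D(\theta)=\tfrac34|\theta|^2+\sum_{i=1}^n\ell_i(\theta).$$
We call $D$ *regular* if $I\preceq\nabla^2J_D\preceq2I$ and the minimizer $\theta^*$ satisfies $|\theta^*|\le B$, where $B\ge2$ is public. As in Assumptions 1 and 2 of Lin et al. (2024), the curvature conditions concern the total loss.

An algorithm accesses $D$ through one of three oracles:

- The *gradient oracle* returns $\nabla J_D(\theta)$.
- The *first-order oracle* also returns $J_D(\theta)$, as a Metropolis filter requires.
- The *per-record oracle* returns $(\ell_i(\theta),\nabla\ell_i(\theta))$ for all $i$. One query is a full pass over the data.

Computation between queries is unrestricted. The *risk* of an algorithm is the supremum of $\mathbb EJ_D(\hat\theta)-J_D(\theta^*)$ over regular datasets. Its *query cost* is the supremum of its expected number of queries over the same datasets.

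### 2.2 Differential Privacy Definitions

Two datasets are neighbors if they differ in one loss. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in E]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in E]+\delta$$
for all neighbors and all events $E$. The case $\delta=0$ is pure $\varepsilon$-DP. The mechanism is $\mu$-Gaussian DP (GDP) if testing $\mathcal M(D)$ against $\mathcal M(D')$ is at least as hard as testing $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ (Dong et al., 2022). Under adaptive composition, the parameters $\varepsilon$ add, and so do the parameters $\mu^2$.

Throughout, privacy is required only between regular neighbors. This strengthens the lower bounds.

### 2.3 Exact Posterior Sampling: The Benchmark

Neighbors satisfy $|J_D-J_{D'}|\le1$, so a sample from the density proportional to $e^{-\varepsilon J_D/2}$ is $\varepsilon$-DP. Convexity and integration by parts bound its risk by $\mathbb E\langle\nabla J_D(\theta),\theta-\theta^*\rangle=2d/\varepsilon$.

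For $n\ge d$ and $B\ge\sqrt d$, risk $\Omega(d)$ is necessary under both $1$-DP and $1$-GDP. Take $\ell_i=\pm\frac12\sin\theta_i$ for $i\le d$, with independent random signs, and set the other losses to zero. Either privacy notion forces each coordinate of the output to have the wrong sign with constant probability. The two notions therefore have the same optimal risk up to constants, and the separation below is entirely computational.

## 3 Technical Tools

This section works in $\mathbb R^p$, where $p$ exceeds a sufficiently large absolute constant. For pure DP we will take $p=d$.

### 3.1 Overview: Why does pure DP need many queries?

Suppose an algorithm makes $Q$ queries. Fix a width $w\ge1$ and put
$$K=3Q,\qquad\lambda=Kw.$$
Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define a staircase by $s(t)=i+S((t-i\lambda)/w)$ for $t\in[i\lambda,(i+1)\lambda)$, $i\in\mathbb Z$. The *sawtooth* is
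$$h(t)=t/\lambda-s(t)-\bar c,$$
where $\bar c$ makes its mean zero. It is smooth and $\lambda$-periodic, and $|h|\le2$. For a unit vector $u$ and a phase $k\in\{0,\dots,K-1\}$, let
$$h_{u,k}(x)=h(\langle u,x\rangle-kw).$$

The *windows* of phase $k$ are the intervals $[kw,(k+1)w]+\lambda\mathbb Z$. We call $k$ *clear for $u$* if no query $x$ has $\langle u,x\rangle$ within $w/3$ of these windows. Each query rules out at most two phases, so at least $Q$ phases are clear.

For a clear phase, $h_{u,k}$ has gradient $u/\lambda$ at every query. It thus resembles a linear function, to which an accurate algorithm must respond. It is also bounded, so a few records can produce it. Pure DP limits the response in exponentially many directions $u$ at once, and these two requirements conflict when $\lambda$ is small.

Function values could expose the sawtooth by revealing its drops. We hide them with a random function that has a bounded Hessian and fluctuates by about one unit over a distance of $p^{1/4}$.

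### 3.2 A Random Background that Hides Function Values

Assume $1\le\sigma\le\sqrt p$ and $\lambda\le\sqrt p$, and put $R=p^2$. Let $\Xi$ be the centered Gaussian process with covariance $e^{-|x-y|^2/4}$. Take independent copies $\Xi_j$ and an independent $m\sim\mathcal N(0,\sigma^2I)$. Define
$$F(x)=\langle m,x\rangle+f(x),\qquad f(x)=\sum_{j\in\mathbb Z:\ r_j\le\lambda}A_j\,\Xi_j(x/r_j),$$
where
$$r_j=2^jw,\qquad A_j=\sqrt{\ln p}\,\min\{2^{3j/2},2^{3j}\},\qquad w=C_0\,p^{1/4}\sqrt{\ln p}.$$

**Lemma 1 (Regularity).** *Fix $c_0\in(0,1]$ and take $C_0$ large enough in terms of $c_0$. With probability at least $1-5^{-p}$,*
$$|m|\le4\sigma\sqrt p\quad\text{and}\quad\sup_{|x|\le2R}\|\nabla^if(x)\|\le c_0\lambda^{2-i}\quad(i=0,1,2).$$

Call this event $\mathcal G$. For distinct points $X=(x_1,\dots,x_Q)$, let $\mathsf jg=(g(x_i),\nabla g(x_i))_{i\le Q}$ and $\Sigma=\mathrm{Cov}(\mathsf jF)$. The matrix $\Sigma$ is invertible because the spectral measure of $\Xi$ has full support. The quantity
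$$\|g\|_X^2=(\mathsf jg)^\top\Sigma^{-1}\mathsf jg$$
measures how visible a perturbation $g$ is at these points. The next lemma controls it however closely the points cluster.

**Lemma 2 (Interpolation).** *For every $X$ and $r>0$ there is a function $\varrho\ge0$ with $\int\varrho\le Q$ such that, for every bounded measurable $\psi$ and every vector $\mathbf c$,*
$$\langle\mathbf c,\mathsf j(\psi*\gamma_r)\rangle^2\le4\Big(\int\psi^2\varrho\Big)\,\mathrm{Var}\langle\mathbf c,\mathsf j\,\Xi(\cdot/r)\rangle.$$

**Lemma 3 (Sawteeth are hidden).** *For every $X$, every unit vector $u$ and every set $\mathcal I$ of phases,*
$$\sum_{k=0}^{K-1}\|h_{u,k}\|_X^2\le\frac{CQ}{\ln p},\qquad\Big\|\sum_{k\in\mathcal I}h_{u,k}\Big\|_X^2\le\frac{CQ}{\ln p}.$$

The three lemmas are proved in Appendix A.

### 3.3 Packing with Few Queries

Let $\mathcal U$ be a $\frac12$-net of the unit sphere with $|\mathcal U|\le5^p$. A *probe* is a randomized procedure that adaptively queries an unknown function $G$ at $Q$ distinct points of the ball of radius $2R$. It outputs $\hat u\in\mathcal U\cup\{\bot\}$.

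A probe is *informative* if, when $G=F$, it returns a direction with $\langle\hat u,m\rangle\ge\sigma\sqrt p/4$ with probability at least $1/2$. Its *packing sum* is
$$\mathfrak S=\frac1K\sum_{k=0}^{K-1}\sum_{u\in\mathcal U}\mathbb P_{G=F+h_{u,k}}\big[\hat u=u\text{ and }k\text{ is clear for }u\big].$$

**Proposition 4.** *Every informative first-order probe satisfies*
$$\mathfrak S\ge c\exp\Big(\frac{\sqrt p}{5\sigma\lambda}\Big).$$
*The same holds for probes that see only gradients, with $f=0$ and any $w\ge1$.*

The proof is in Appendix B. Privacy will force $\mathfrak S=O(1)$.

## 4 Main Results: The Query Cost of Pure DP

### 4.1 Lower Bounds

**Theorem 1.** *Let $0<\varepsilon\le1$, $\rho\ge1$, $q\ge1$, $n\ge50d^3/\varepsilon$ and $B\ge6d/\sqrt\varepsilon$. Put*
$$p=\min\{d,\lfloor\tfrac12\ln(\varepsilon/\delta)\rfloor\},$$
*with $p=d$ when $\delta=0$, and assume $p\ge2$. Suppose an $(\varepsilon,\delta)$-DP algorithm has risk at most $\rho d/\varepsilon$ and query cost at most $q$.*

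1. *With the first-order oracle, $q\ge c\,p^{1/4}/\sqrt{\rho\ln p}$.*
2. *With the gradient oracle, $q\ge c\sqrt{p/\rho}$.*

The proof is in Appendix C. An algorithm that sees individual losses might try to identify and discard the records carrying the sawtooth. The next theorem, proved in Appendix D, shows that the cost remains polynomial.

**Theorem 2.** *Let $d\ge2$, $\rho,q\ge1$, $n\ge50d^3$ and $B\ge6d$. If a $1$-DP algorithm with the per-record oracle has risk at most $\rho d$ and query cost at most $q$, then*
$$q\ge c\,d^{1/8}/(\rho\ln d)^{1/4}.$$

Theorem 1 also bounds the cost of the sampling step in ASAP.

**Corollary 5.** *Let $d,n,B$ be as in Theorem 2. Suppose that, on every regular dataset, a first-order sampler is within Euclidean $W_\infty$ distance $d^{-1/2}$ of the law proportional to $e^{-J_D/4}$. If its query cost is at most $q\ge1$, then $q\ge c\,d^{1/4}/\sqrt{\ln d}$.*

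*Proof.* Add noise with density proportional to $e^{-\sqrt d|z|/4}$. The resulting density is within a factor $e^{\pm1/4}$ of the perturbed posterior, which is $\frac12$-DP. The output is therefore $1$-DP. The noise has second moment $16(d+1)$, so the risk is $O(d)$, and Theorem 1 applies. ∎

### 4.2 Private Gradient Descent and the End-to-End Guarantees

All our upper bounds use one iteration.

> **Algorithm 1.** Set $\theta_0=0$ and $T=\lceil\log_2B\rceil$. For $t=0,\dots,T-1$:
>
> 1. Release an estimate $\hat g_t$ of $\nabla J_D(\theta_t)$, spending a fraction $b_t=\frac14(\frac34)^{T-1-t}$ of the budget $\varepsilon$ or $\mu^2$.
> 2. Let $\theta_{t+1}$ be the projection of $\theta_t-\frac23\hat g_t$ onto the ball of radius $B$.
>
> Return $\theta_T$.

With the gradient oracle, $\hat g_t$ is the gradient plus noise. With the first-order oracle, we sample from a posterior confined near $\theta_t$ by a narrow Gaussian prior, and rescale the displacement to estimate the gradient. A narrower prior makes sampling cheaper and the estimate noisier.

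**Theorem 3.** *For $0<\varepsilon,\mu\le1$, Algorithm 1 can be instantiated to give each of the following.*

1. *$\mu$-GDP with risk $O(d/\mu^2)$ and $O(\log B)$ gradient queries.*
2. *$\varepsilon$-DP with risk $O(d^2/\varepsilon^2)$ and $O(\log B)$ gradient queries.*
3. *For any $\rho\in[1,\sqrt d]$, $\varepsilon$-DP with risk $O(\rho d/\varepsilon)$ and first-order query cost $O\big((\sqrt d/\rho)\log^3(dB/\varepsilon)\big)$.*

The proof is in Appendix E. Parts 1 and 2 are standard gradient perturbation. Part 3 uses the proximal sampler of Lee et al. (2021), at the step size of Fan et al. (2023), together with an exact sampler of Vence-Nogueira (2026).

**Remark 6.** For pure DP and risk of order $\rho d/\varepsilon$, the first-order query complexity lies between $(\sqrt d/\rho)^{1/2}$ and $\sqrt d/\rho$, up to logarithms. Both bounds become polylogarithmic at $\rho=\sqrt d$. This gives the sharp exponent $3/2$.

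**Comparing to the existing work.** Theorem 1 shows that no improvement to MCMC or to purification can eliminate the polynomial dimension dependence of posterior sampling with bounded losses. In particular, the subpolynomial sampler of OpenAI (2026) cannot be made pure DP on this class at subpolynomial cost, even if the risk may grow by a factor $d^{0.49}$.

## 5 Conclusion

On well-conditioned objectives with bounded losses, pure and Gaussian DP have the same optimal risk at constant privacy parameters. Attaining it takes logarithmically many queries under Gaussian DP and polynomially many under pure DP. With polylogarithmically many queries, the best pure-DP risk is $\widetilde\Theta(d^{3/2})$ if function values are available and $\widetilde\Theta(d^2)$ if they are not.

**Limitations.** The total loss in our hard instances is strongly convex, but the individual losses are not convex. In Theorem 2 their derivatives are also large. The lower bounds therefore do not apply to DP-ERM with individually convex Lipschitz losses. Our algorithms assume exact real arithmetic and protect the output, but not the running time. We leave a quadratic gap for larger first-order budgets and do not determine the dependence on the condition number.

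# Appendix

## A Proofs of the Supporting Lemmas

### A.1 Proof of Lemma 1

The spectral measure of $\Xi$ is $\mathcal N(0,I/2)$. Hence every derivative of order at most three along unit vectors has variance at most $C$. For $i\le2$, consider the Gaussian process
$$(x,v)\mapsto\nabla^i\Xi(x)[v,\dots,v],\qquad |x|\le T,\quad |v|=1.$$
It has bounded variance and is $C$-Lipschitz in $L^2$. Its index set has $\eta$-covering number at most $(CT/\eta)^{2p}$. For $T\ge2$ and $t\ge1$, Dudley's inequality and Gaussian concentration give
$$\mathbb P\Big[\max_{i\le2}\sup_{|x|\le T}\|\nabla^i\Xi(x)\|>C\sqrt{p\ln T}+Ct\Big]\le e^{-t^2}.$$

Apply this to $\Xi_j$ with $T=2^{|j|+1}R$ and $t^2=2p+|j|+2$. The failure probabilities sum to at most $5^{-p}/2$. Outside these failures, the bound $r_j\le\lambda$ gives
$$\sup_{|x|\le2R}\|\nabla^if(x)\|\le C\lambda^{2-i}\sum_j\frac{A_j}{r_j^2}\sqrt{(1+|j|)\,p\ln p}\le\frac{C\lambda^{2-i}}{C_0^2}.$$
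The last step uses $A_j/r_j^2=w^{-2}\sqrt{\ln p}\,\min\{2^{-j/2},2^j\}$. By Borel–Cantelli, the same estimates show that the series converges in $C^2$ on this ball almost surely. Finally, $\mathbb P[|m|>4\sigma\sqrt p]\le e^{-9p/2}\le5^{-p}/2$. ∎

### A.2 Proof of Lemma 2

Let $e_x=\sqrt{\gamma_r(\cdot-x)}\in L^2(\mathbb R^p)$, and let $H_x=e_x\otimes e_x$ be the corresponding rank-one operator. Write $\Psi$ for multiplication by $\psi$. Then
$$\langle H_x,H_y\rangle_{\rm HS}=e^{-|x-y|^2/(4r^2)},\qquad \operatorname{tr}(\Psi H_x)=(\psi*\gamma_r)(x).$$

Apply the functional $g\mapsto\langle\mathbf c,\mathsf jg\rangle$ to the map $x\mapsto H_x$, obtaining a finite-rank operator $N$. The two identities imply
$$\|N\|_{\rm HS}^2=\mathrm{Var}\langle\mathbf c,\mathsf j\,\Xi(\cdot/r)\rangle,\qquad\operatorname{tr}(\Psi N)=\langle\mathbf c,\mathsf j(\psi*\gamma_r)\rangle.$$

Let $P$ be the orthogonal projection onto the span of $e_{x_1},\dots,e_{x_Q}$. By the product rule, every rank-one term of $N$ has some $e_{x_i}$ as one of its two factors. Thus $(I-P)N(I-P)=0$, and so $N=PN+(I-P)NP$. Cauchy–Schwarz gives
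$$|\operatorname{tr}(\Psi N)|\le2\|\Psi P\|_{\rm HS}\|N\|_{\rm HS}.$$
Let $\varrho$ be the sum of the squares of an orthonormal basis of the range of $P$. Then $\int\varrho\le Q$ and $\|\Psi P\|_{\rm HS}^2=\int\psi^2\varrho$. ∎

### A.3 Proof of Lemma 3

Fix an even smooth function $\varphi$, supported on $\frac12\le|\omega|\le2$, with $\sum_{j\in\mathbb Z}\varphi(2^j\omega)=1$ for $\omega\ne0$. Let $\kappa$ have Fourier transform $\varphi(\omega)e^{\omega^2/2}$. Define the one-dimensional functions
$$\psi_{j,k}=r_j^{-1}\kappa(\cdot/r_j)*h(\cdot-kw).$$
The function $h$ is smooth and periodic, and all its frequencies have absolute value at least $2\pi/\lambda$. Therefore
$$h_{u,k}=\sum_{j:\ r_j\le\lambda}\psi_{j,k}(\langle u,\cdot\rangle)*\gamma_{r_j},$$
with convergence in $C^1$.

For each $i\ge1$, $\kappa$ is the $i$-th derivative of a Schwartz function of integral zero. Move these derivatives onto $h$. The linear part of $h$ contributes nothing. The windows of different phases have disjoint interiors, so $\sum_k|s^{(i)}(t-kw)|\le C_iw^{-i}$. Taking $i=1$ and $i=4$ gives
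$$\sum_k|\psi_{j,k}(t)|\le C\min\{2^j,2^{4j}\}\qquad\text{for all }t.\tag{1}$$

We have
$$\|g\|_X^2=\sup_{\mathbf c\ne0}\frac{\langle\mathbf c,\mathsf jg\rangle^2}{\mathbf c^\top\Sigma\mathbf c},\qquad\mathbf c^\top\Sigma\mathbf c\ge\sum_jA_j^2\,\mathrm{Var}\langle\mathbf c,\mathsf j\,\Xi(\cdot/r_j)\rangle.$$
Let $\varrho_j$ be the function from Lemma 2 at scale $r_j$. That lemma and Cauchy–Schwarz over $j$ show that
$$\Big\|\sum_{k\in\mathcal I}h_{u,k}\Big\|_X^2\le4\sum_jA_j^{-2}\int\Big(\sum_{k\in\mathcal I}\psi_{j,k}(\langle u,x\rangle)\Big)^2\varrho_j(x)\,dx.\tag{2}$$
By (1), the right side is at most
$$\frac{CQ}{\ln p}\Big(\sum_{j\ge0}2^{-j}+\sum_{j<0}2^{2j}\Big).$$
This proves the second claim. For the first, sum (2) over singletons $\mathcal I$ and use $\sum_k\psi_{j,k}^2\le(\sum_k|\psi_{j,k}|)^2$. ∎

## B Proof of Proposition 4

**Gradient probes.** Compare the run on $F+h_{u,k}$ with the run on $\langle m+u/\lambda,\cdot\rangle$, using the same coins. They coincide as long as $k$ is clear for $u$. Every run has at least $Q=K/3$ clear phases. Changing variables in the Gaussian law of $m$ gives
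$$\mathfrak S\ge\frac13\,\mathbb E_{G=F}\Big[\mathbf 1_{\hat u\ne\bot}\exp\Big(\frac{\langle\hat u,m\rangle}{\sigma^2\lambda}-\frac1{2\sigma^2\lambda^2}\Big)\Big].$$
The claim follows because the probe is informative.

The rest of the proof treats first-order probes.

**The likelihood ratio.** Condition on the probe's coins, and let $Y$ be the vector of all answers. Each query is determined by earlier answers. By the chain rule, the density of $Y$ at $y$ under $G=F+g$ is the $\mathcal N(\mathsf jg,\Sigma)$ density at $y$. Here $\mathsf j$ and $\Sigma$ are evaluated at the points that $y$ leads the probe to query. The likelihood ratio against $G=F$ is therefore
$$\exp\big(L(g)-\tfrac12\|g\|_X^2\big),\qquad L(g)=(\mathsf jg)^\top\Sigma^{-1}Y.$$

From now on, all probabilities refer to $G=F$. When $\hat u\ne\bot$, let $\mathcal I$ consist of the first $Q$ phases that are clear for $\hat u$, and put $\bar h=Q^{-1}\sum_{k\in\mathcal I}h_{\hat u,k}$. Changing measure, then using Jensen's inequality over $\mathcal I$ and Lemma 3, gives
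$$\mathfrak S\ge\frac1K\,\mathbb E\Big[\mathbf 1_{\hat u\ne\bot}\sum_{k\in\mathcal I}e^{L(h_{\hat u,k})-\|h_{\hat u,k}\|_X^2/2}\Big]\ge c\,\mathbb E\big[\mathbf 1_{\hat u\ne\bot}\,e^{L(\bar h)}\big].\tag{3}$$
Write $\bar h=\langle\hat u,\cdot\rangle/\lambda-v$. We bound the two parts of $L(\bar h)$ separately.

**The linear part is large.** Given $Y$ and the coins, $\langle\hat u,m\rangle$ is Gaussian with mean $\sigma^2L(\langle\hat u,\cdot\rangle)$ and variance at most $\sigma^2$. It exceeds this mean by more than $2\sigma$ with probability at most $0.1$. Since the probe is informative, with probability at least $0.4$ we have $\hat u\ne\bot$ and
$$L(\langle\hat u,\cdot\rangle)\ge\frac{\sqrt p/4-2}{\sigma}\ge\frac{\sqrt p}{5\sigma}.\tag{4}$$

**The staircase part is small.** The phases in $\mathcal I$ are clear. Hence, at every query,
$$\nabla v(x_i)=0,\qquad v(x_i)\in\bar c+\frac{\mathbb Z}{KQ},\qquad|v(x_i)|\le\frac{2R}\lambda+2\le R.$$
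Thus $\mathsf jv$ lies in a deterministic set $\mathcal V$ of size at most $(2RKQ+1)^Q\le p^{4Q}$. This count does not involve the $5^p$ choices of $\hat u$.

For any fixed vector $z$ and any $t>0$,
$$\mathbb E\exp\big(t\,z^\top\Sigma^{-1}Y-\tfrac{t^2}2z^\top\Sigma^{-1}z\big)=1.$$
Indeed, the integrand is the likelihood ratio for an oracle that adds the $i$-th block of $tz$ to its $i$-th answer. Take $t=Q\ln p$. By Markov's inequality and a union bound over $\mathcal V$, except with probability $0.1$,
$$L(v)\le\frac t2\|v\|_X^2+\frac{\ln(10|\mathcal V|)}t\le\frac{Q\ln p}2\|v\|_X^2+5.$$

The linear component of $F$ gives $\|\langle u,\cdot\rangle\|_X\le1/\sigma$ for every unit vector $u$. Together with Lemma 3, this yields
$$\|v\|_X^2\le\frac2{\sigma^2\lambda^2}+\frac C{Q\ln p}\le\frac C{Q\ln p}.$$
So $L(v)\le C$ except with probability $0.1$.

Combining this with (4), with probability at least $0.3$ we have $\hat u\ne\bot$ and $L(\bar h)\ge\sqrt p/(5\sigma\lambda)-C$. Substituting into (3) proves the claim. ∎

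## C Proof of Theorem 1

Set
$$Q=\lceil100q\rceil,\qquad\sigma=400\sqrt\rho,\qquad a=\lceil1/\varepsilon\rceil.$$
For the first-order oracle, use $f$ and $w$ from Section 3.2. For the gradient oracle, take $f=0$ and let $w$ be a large absolute constant. In both cases it suffices to prove $Q\ge c\sqrt p/(\sigma w)$. We may assume that $p$ is large, $\sigma\le\sqrt p$ and $\lambda\le\sqrt p$, since otherwise this inequality is immediate.

**The datasets.** Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $\Phi(x)=\chi(|x|/R)\,x$. This map is the identity on the ball of radius $R$ and takes values in the ball of radius $2R$. Its first two derivatives have norms at most $C$ and $C/R$.

Choose $c_0$ so that, for large $p$, the bounds $\|\nabla^2G\|\le2c_0$ and $|\nabla G|\le6p$ on the larger ball imply $\|\nabla^2(G\circ\Phi)\|\le\frac12$. On $\mathcal G$, every function $G=F+t\,h_{u,k}$ with $0\le t\le1$ satisfies these bounds. On that ball we also have $|F|\le9p^3$.

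Write $x=\theta/\sqrt a$, and select $N=\lfloor d/p\rfloor$ disjoint blocks $x^1,\dots,x^N$ of $p$ coordinates. Given $F_1,\dots,F_N\in\mathcal G$, let the first $4a$ records be zero. Let each remaining record be
$$\frac a{n-4a}\sum_{b=1}^NF_b(\Phi(x^b)).$$
These losses are bounded by $\frac12$ because $n\ge50d^3/\varepsilon$.

Replace the zero records one at a time by $\frac14h_{u,k}(\Phi(x^b))$, which is also bounded by $\frac12$. This changes $F_b$ into $F_b+h_{u,k}$ in $4a$ steps. Every dataset along the way has Hessian between $I$ and $2I$.

In each block, the minimizer has norm at most $Cp<R$. It therefore solves $x=-\frac23\nabla G(x)$, where $G$ is the function in that block, and has norm at most $4p$. Hence $|\theta^*|\le4p\sqrt{aN}\le6d/\sqrt\varepsilon$. All these datasets are regular.

**Accuracy gives an informative probe.** Draw the $F_b$ independently, each conditioned on $\mathcal G$. Strong convexity gives $\mathbb E|\hat x-x^*|^2\le2\rho d$. Since $N\ge d/(2p)$, some block $b$ has mean squared error at most $4\rho p$. Fix this block, and set
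$$\hat m=-\tfrac32\hat x^b,\qquad\hat u=\arg\max_{u\in\mathcal U}\langle u,\hat m\rangle.$$

By Markov's inequality and $|\nabla f|\le\sqrt p$, we have $|\hat m-m|\le31\sqrt{\rho p}$ with probability at least $0.99$. Also $|m|\ge\sigma\sqrt p/2$ with probability at least $0.99$. On both events, the net property gives
$$\langle\hat u,m\rangle\ge\tfrac78|m|-2|\hat m-m|\ge\sigma\sqrt p/4.$$

The probe draws the other blocks itself and simulates the algorithm with its unknown function $G$ in block $b$. Each simulated query needs one query to $G$, at $\Phi(x^b)$. The probe returns $\bot$ if the algorithm exceeds $Q$ queries, and $\hat u$ otherwise. It answers repeated queries from memory and pads its run to $Q$ distinct points.

The cap loses probability at most $0.01$. Removing the conditioning on block $b$ loses at most $5^{-p}$. The probe is therefore informative.

**Privacy bounds the packing sum.** Fix all the $F_b$ in $\mathcal G$. Since $4a\varepsilon\le8$, group privacy for the uncapped algorithm gives
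$$\mathbb P_{F_b+h_{u,k}}[\hat u=u]\le e^8\,\mathbb P_{F_b}[\hat u=u]+8e^8\delta/\varepsilon.$$
Capping only decreases the left side. Sum over $u$, then average over $k$ and the random functions. Since $\delta/\varepsilon\le e^{-2p}$,
$$\mathfrak S\le e^8+5^p\big(8e^8e^{-2p}+\mathbb P[\mathcal G^c]\big)\le9e^8+1.$$
Proposition 4 now gives $\sqrt p/(\sigma\lambda)\le C$. As $\lambda=3Qw$, this is the required inequality. ∎

## D Proof of Theorem 2

Use the first-order construction of Appendix C with $p=d$, $a=1$ and one block. The same preliminary reductions apply. We conceal the special records with a mask that cancels in the total loss.

**The mask.** Put $w'=1/(200d^2Q)$, and draw $\tau$ uniformly from $[0,w')^d$. For $z\in w'\mathbb Z^d$, define $M$ on the cell $\tau+z+[0,w')^d$ by
$$M(x)=\alpha_z+\langle\beta_z,x-z\rangle.$$
The coefficients $(\alpha_z,\beta_z)$ are independent and uniform on
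$$[-300Q,300Q]\times[-100dQ,100dQ]^d.$$
Then $|M|\le300Q+1$. Let $M_\zeta$ be the convolution of $M$ with a smooth symmetric probability density supported in the ball of radius $\zeta$. It agrees with $M$ at all points farther than $\zeta$ from the cell boundaries.

Let $n_0=610Q$. The dataset $D(F,g)$ consists of
$$n_0\text{ copies of }\frac{(M_\zeta+g)\circ\Phi}{n_0}\quad\text{and}\quad n-n_0\text{ copies of }\frac{(F-M_\zeta)\circ\Phi}{n-n_0}.$$
For $F\in\mathcal G$ and $g\in\{0,h_{u,k}\}$, all losses are $C^2$ and bounded by $\frac12$. The mask cancels in their sum. Thus $D(F,0)$ and $D(F,h_{u,k})$ are joined by $n_0$ replacements through regular datasets.

**The probe.** Given $G$, the probe draws the mask and simulates the algorithm on $D(G,0)$, with the same cap and output rule as before. It also returns $\bot$ in either of two cases:

- A query $\Phi(\theta)$ falls within $\zeta$ of a cell boundary.
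- A visited cell has $|\alpha_z|>300Q-3$ or $\|\beta_z\|_\infty>100dQ-1$.

Each newly visited cell has fresh coefficients, so the second case has total probability at most $0.02$.

For the first case, fix all randomness except $\tau$. As $\tau$ varies, a given point belongs to cells with at most $2^d$ different indices. Until the probe stops, these indices determine all answers. Hence at most $Q2^{dQ}$ points can ever be queried. Each is within $\zeta$ of a boundary with probability at most $2d\zeta/w'$. Choose $\zeta$ so that the union bound is at most $0.01$. The probe remains informative.

**The packing sum.** Fix $F\in\mathcal G$, $u$, $k$ and $\tau$. If $k$ is clear for $u$, then $h_{u,k}$ is affine on every visited cell, because cells have diameter less than $w/3$. On such a cell, adding $h_{u,k}$ to the mask translates $\alpha_z$ by at most $3$ and each coordinate of $\beta_z$ by at most $1$. The translated and original uniform laws have the same density at all coefficients that the probe accepts.

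Reveal the coefficients one cell at a time. Every run of the probe on $F+h_{u,k}$ that returns a direction and leaves $k$ clear then has the same density as the corresponding run of the algorithm on $D(F,h_{u,k})$. Consequently,
$$\mathbb P_{G=F+h_{u,k}}[\hat u=u,\ k\text{ clear}]\le\mathbb P_{D(F,h_{u,k})}[\hat u=u]\le e^{n_0}\,\mathbb P_{D(F,0)}[\hat u=u].$$
Summing over $u$ and accounting for $\mathcal G^c$ gives $\mathfrak S\le e^{610Q}+1$. By Proposition 4, $\sqrt d/(\sigma Qw)\le CQ$. Therefore $Q^2\ge c\,d^{1/4}/\sqrt{\rho\ln d}$. ∎

## E Proof of Theorem 3

### E.1 The Iteration and Parts 1 and 2

Write $J=J_D$. Suppose that, conditionally on $\theta_t$,
$$\big(\mathbb E|\hat g_t-\nabla J(\theta_t)|^2\big)^{1/2}\le\tfrac18|\nabla J(\theta_t)|+\nu_t.\tag{5}$$
The exact gradient step contracts distances by $\frac13$, and $|\nabla J(\theta)|\le2|\theta-\theta^*|$. Thus $e_t=(\mathbb E|\theta_t-\theta^*|^2)^{1/2}$ satisfies $e_{t+1}\le\frac12e_t+\frac23\nu_t$. If $\nu_t\le\nu/b_t$, summing a geometric series gives $e_T\le1+C\nu$. By smoothness, the risk is at most $e_T^2$.

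For regular neighbors, $g=J_D-J_{D'}$ satisfies $|g|\le1$ and $\|\nabla^2g\|\le1$. The inequality $g(\theta-\nabla g(\theta))\le g(\theta)-\frac12|\nabla g(\theta)|^2$ then gives $|\nabla g|\le2$.

For part 1, add Gaussian noise of covariance $4I/(\mu^2b_t)$. For part 2, add noise with density proportional to $e^{-\varepsilon b_t|z|/2}$. Privacy follows from $\sum_tb_t\le1$. Condition (5) holds with $\nu=2\sqrt d/\mu$ and $\nu=Cd/\varepsilon$, respectively.

### E.2 Two Sampling Results

We use the following results from the literature.

**Fact 1 (Vence-Nogueira, 2026).** *For any $1$-Lipschitz $g:\mathbb R^d\to\mathbb R$, an exact sample from the law proportional to $e^g\gamma_1$ can be drawn with fewer than $164$ evaluations of $g$ in expectation.*

The proximal sampler for a density $\pi$, with step $\tau$, moves from $z$ as follows. It draws $y\sim\mathcal N(z,\tau I)$, and then draws $z'$ with density proportional to $\pi(z')e^{-|z'-y|^2/(2\tau)}$. Its kernel $P$ is reversible with respect to $\pi$.

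**Fact 2 (Chen et al., 2022).** *If $\pi$ is $1$-strongly log-concave, the Rényi divergence of order two satisfies*
$$R_2(\pi_0P^k\|\pi)\le(1+\tau)^{-k}R_2(\pi_0\|\pi).$$

**Lemma 7.** *If $0\preceq\nabla^2W\preceq I/(8\sqrt d)$, the law proportional to $e^{-W}\gamma_1$ can be sampled exactly with $O(\log(2+|\nabla W(0)|))$ expected first-order queries.*

*Proof.* Starting from zero, iterate the contraction $z\mapsto-\nabla W(z)$ until $v=z_0+\nabla W(z_0)$ has norm at most $\frac12$. Put
$$W_0(x)=W(z_0+x)-W(z_0)-\langle\nabla W(z_0),x\rangle.$$
The shifted target is proportional to $e^{-\langle v,x\rangle-W_0(x)}\gamma_1(x)$.

Let $\Pi$ be the projection onto the ball of radius $4\sqrt d$. Then $W_0\circ\Pi$ is $\frac12$-Lipschitz. It is at most $W_0$, because $W_0$ is convex with its minimum at zero. Draw $x$ using Fact 1 with $g=-\langle v,\cdot\rangle-W_0\circ\Pi$. Accept with probability $e^{W_0(\Pi x)-W_0(x)}$, and otherwise repeat.

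Under the proposal, integration by parts gives $\mathbb E|x|^2\le d+\mathbb E|x|$, so $\mathbb E|x|^2\le4d$. The acceptance probability is therefore at least $3/4$. ∎

### E.3 Part 3

Fix $\theta=\theta_t$, and set $b=\varepsilon b_t$, $\eta=1/(16\rho)$ and $r=\sqrt{4\eta/b}$. Define
$$\pi(z)\propto\exp\Big(-\tfrac12|z|^2-\tfrac b4J(\theta+rz)\Big).$$
Its mode $z^*$ satisfies
$$-\frac r\eta z^*=\nabla J(\theta+rz^*),\qquad r|z^*|\le\eta|\nabla J(\theta)|.$$
In particular $|z^*|\le B$. Strong log-concavity gives $\mathbb E_\pi|z-z^*|^2\le d$. Hence the public ball $\mathcal Z$ of radius $B+2\sqrt d$ has mass at least $3/4$.

**Sampling.** Use the proximal sampler with $\tau=\rho/\sqrt d$. After the Gaussian part of its conditional law is standardized, the remaining potential has Hessian between $0$ and $2\eta\tau I=I/(8\sqrt d)$. Lemma 7 therefore implements each step exactly.

Let $\bar z$ be the mean of $\pi$. Jensen's inequality gives
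$$\pi*\gamma_{\sqrt\tau}\ge e^{-d/(2\tau)}\gamma_{\sqrt\tau}(\cdot-\bar z).$$
By data processing,
$$R_2(P(z,\cdot)\|\pi)\le(|z-\bar z|^2+d/2)/\tau.\tag{6}$$
By Fact 2, there is a public $k=O(\tau^{-1}\log(dB/b))$ such that $\chi^2(P^k(z,\cdot)\|\pi)\le b/16$ for all $z\in\mathcal Z$. Reversibility and Cauchy–Schwarz then give, for $z\in\mathcal Z$,
$$\Big|\frac{P^{2k}(0,z)}{\pi(z)}-1\Big|=\Big|\int\Big(\frac{P^k(0,y)}{\pi(y)}-1\Big)\Big(\frac{P^k(z,y)}{\pi(y)}-1\Big)\pi(y)\,dy\Big|\le\frac b{16}.$$
Run $2k$ steps from zero, and restart until the result $z$ lies in $\mathcal Z$. Its density is within a factor $e^{\pm b/4}$ of $\pi(\cdot\mid\mathcal Z)$. Release $\hat g_t=-rz/\eta$.

**Privacy.** The law $\pi(\cdot\mid\mathcal Z)$ is $(b/2)$-DP, so the release is $b$-DP. Composition gives $\varepsilon$-DP.

**Accuracy.** We have $\mathbb E|z-z^*|^2\le\frac43e^{1/4}d\le2d$. Therefore
$$\big(\mathbb E|\hat g_t-\nabla J(\theta)|^2\big)^{1/2}\le2\eta|\nabla J(\theta)|+\sqrt{128\rho d/b}.$$
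This is (5) with $\nu=\sqrt{128\rho d/\varepsilon}$, so the risk is $O(\rho d/\varepsilon)$.

**Computation.** The expected number of restarts is $O(1)$. By (6), Fact 2 and Talagrand's transport inequality, the iterates have second moments polynomial in $d$ and $B$. Each use of Lemma 7 thus costs $O(\log(dB))$ expected queries. Since $\log(1/b)=O(\log(B/\varepsilon))$, the $T$ releases together cost $O\big((\sqrt d/\rho)\log^3(dB/\varepsilon)\big)$ expected queries. ∎
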